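# Locating Regular States in a Chaotic Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular state of unknown energy lies in the bulk of the spectrum of an $N$-dimensional Gaussian random matrix. It is coupled to that matrix by Gaussian matrix elements, with a spreading width small compared to the range of the spectrum. We ask whether the state can be found from the eigenvalues of one realization, and prove that for $N\to\infty$ each of Dyson's three classes gives a different answer. In the orthogonal class the state can be neither reliably detected nor located, and the likelihood ratio converges to the mass of a Gaussian multiplicative chaos. In the unitary class it can be detected. The smallest attainable error in its energy is $\delta^{\tau+o(1)}$, where $\delta$ is the larger of spreading width and level spacing, and the random exponent $\tau$ obeys the arcsine law. In the symplectic class it can be located to within $O(\delta)$. We also treat $o(N)$ independent, uncoupled levels superposed on a Gaussian $\beta$-ensemble: a non-vanishing fraction of them can be identified if and only if $\beta>2$.

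## 1. Introduction

A spectrum described by random-matrix theory often contains a few states of different origin. Three cases are familiar. (i) A doorway state in a nucleus or molecule is spread over a background of complex states. (ii) A sequence of neutron resonances contains a level with the wrong quantum numbers. (iii) A system with mixed classical dynamics has both regular and chaotic levels [2,3].

De Pace, Molinari and Weidenmüller [1] studied regular states coupled to the Gaussian Orthogonal Ensemble (GOE). From a generalized Pastur equation they obtained the shift and width of such a state, and the deformation it causes in the average level density. An experiment, however, supplies one spectrum, and the position of the regular state is not known in advance. A state well outside the semicircle is seen at once. Does an embedded state leave enough of a trace in one spectrum to be found?

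Tests for spurious and missing levels go back to Dyson and Mehta [4] and to Dyson's $F$ statistic [5]. Later methods estimate the fraction of such levels (see, e.g., [6]), or separate regular from chaotic states by their wave functions [7]. The number rigidity of the log-gas [8] suggests that an added level should always be visible, but it concerns a prescribed window. Optimal detection from eigenvalues is understood for rank-one additive perturbations, where the threshold is the emergence of an outlier [9]. We know of no corresponding result for an embedded state. We solve that problem here, and find a threshold set by the symmetry class and not by the coupling.

Our methods draw on several sources. The use of loop equations follows Johansson [10] and Bourgade, Mody and Pain [11]. Laplace transforms like those in our Lemma 1 were obtained above the microscopic scale in [12]. Multiplicative chaos is known to describe powers of characteristic polynomials [13–15], and Shamov [16] identified it as the likelihood ratio of a randomly shifted Gaussian vector. We use the truncated second moment of Berestycki [17]. A related detection threshold, for independent Gaussian variables on a tree, appears in [18].

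Section 2 contains the model and the theorems, and Section 3 gives a heuristic picture. Section 4 develops the main tool, a Pastur equation with sources. Section 5 analyzes an explicit estimator, and Section 6 proves the bounds that hold for all estimators. Section 7 treats many regular states, and Section 8 concludes. One technical lemma is proved in the Appendix.

## 2. Formulation of the Problem

### 2.1 The Model

As in [1], we take
$$
H=\begin{pmatrix}E_0 1_M&V^\dagger\\ V&W\end{pmatrix}. \tag{1}
$$
The $N\times N$ matrix $W$ has density proportional to $\exp(-\beta N\,\mathrm{Tr}\,W^2/4)$, with $\beta=1,2,4$ for the GOE, GUE and GSE. Kramers pairs are always counted once. The limiting level density is the normalized semicircle $\rho$ on $[-2,2]$.

The entries of $V$ are independent, each distributed as $\sqrt\gamma$ times an off-diagonal entry of $W$. The spreading width is then $\gamma\sqrt{4-E_0^2}$. The energy $E_0$ has a fixed bounded density $p$, supported in a compact interval $J\subset(-2,2)$. The variables $E_0,V,W$ are independent.

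We keep $M$ fixed and let $N\to\infty$, with $\gamma=\gamma_N\to0$ at any rate. The natural resolution is
$$
\delta=\max(\gamma,1/N). \tag{2}
$$

Let $\mathsf P_n$ be the law of $n$ levels with joint density
$$
Z_n^{-1}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_j e^{-\beta N\lambda_j^2/4}. \tag{3}
$$
For $\gamma=0$ we only need the levels of $W$, which have law $\mathsf P_N$, and any $\beta>0$ makes sense. **Theorems 1–3 cover both settings: $\beta\in\{1,2,4\}$ with any $\gamma_N\to0$, and arbitrary $\beta>0$ with $\gamma=0$.**

The observer knows $N,M,\beta,\gamma,p$ and sees the unlabelled spectrum $\lambda$ of $H$. We compare its law $\mathsf Q$ with the purely chaotic law $\mathsf P=\mathsf P_{N+M}$. An estimator is any function of $\lambda$, possibly randomized. The two laws are *mutually contiguous* if they have the same sequences of events of vanishing probability. They are *asymptotically singular* if some test separates them with vanishing errors.

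Averages are written $\langle\cdot\rangle$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $N$, and $O_P(1)$ denotes a tight sequence. "With high probability" means with probability $1-o(1)$.

### 2.2 Results

For $x=2\cos\varphi$ put $h_k(x)=\sqrt{2\beta/k}\,\cos k\varphi$. Then
$$
\sum_{k\ge1}h_k(x)h_k(x')=-\beta\log|x-x'|. \tag{4}
$$
Let $\xi=(\xi_k)$ be independent standard Gaussian variables. For $\beta<2$, the Gaussian multiplicative chaos on $J$ is
$$
\mu(dx)=\lim_{K\to\infty}\exp\sum_{k\le K}\Big(h_k(x)\xi_k-\tfrac12h_k(x)^2\Big)\,dx . \tag{5}
$$
It exists and has mean $dx$ [16,17]. Thus $Z=\int p\,d\mu$ has mean one, and $Z>0$ almost surely by the zero-one law.

**Theorem 1 (orthogonal class).** *Let $M=1$ and $\beta<2$. Under $\mathsf P$, the likelihood ratio $L=d\mathsf Q/d\mathsf P$ converges in law to $Z$, and $\mathsf P,\mathsf Q$ are mutually contiguous. For every estimator $\tilde E$ and every sequence $\epsilon_N\to0$,*
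$$\mathrm{Prob}(|\tilde E-E_0|\le\epsilon_N)\to0 .$$

In particular, the two error probabilities of the best test add up to $\langle\min(1,Z)\rangle>0$ in the limit. The next two theorems use one explicit estimator $\hat E$, defined in Section 3.

**Theorem 2 (unitary class).** *Let $M=1$ and $\beta=2$. Then $\mathsf P,\mathsf Q$ are asymptotically singular. For every estimator $\tilde E$ and every $s\in(0,1)$,*
$$
\limsup_{N\to\infty}\mathrm{Prob}(|\tilde E-E_0|\le\delta^s)\le\frac2\pi\arccos\sqrt s . \tag{6}
$$
*For $\tilde E=\hat E$ the probability converges to the right-hand side for all $s$. Thus $\log|\hat E-E_0|/\log\delta$ converges in law to a variable $\tau$ with density $1/(\pi\sqrt{s(1-s)})$ on $(0,1)$.*

**Theorem 3 (symplectic class and multiplets).** *Let $\beta M^2>2$. Then $\mathsf P,\mathsf Q$ are asymptotically singular, and $\hat E-E_0=O_P(\delta)$.*

This covers one state in the GSE. It also covers two degenerate states in the GOE, even when they are spread over many levels.

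In the last theorem $M$ may grow, and the regular energies are distinct.

**Theorem 4 (many regular levels).** *Let $\beta>0$ and $1\le M=o(N)$. Superpose, without coupling, $M$ independent levels of density $p$ on an independent spectrum of law $\mathsf P_N$. An observer selects $M$ of the $N+M$ levels. Let $R_N$ be the largest attainable expected fraction of regular levels among those selected. Then $R_N\to0$ if $\beta\le2$, and $\liminf R_N>0$ if $\beta>2$.*

## 3. Heuristic Approach

To any spectrum, whatever its number of levels, we attach the potential
$$
\Phi(z)=-\sum_j\log|z-\lambda_j|+NU(z),\qquad U(z)=\int\log|z-x|\,\rho(x)\,dx . \tag{7}
$$
We write $\Phi_W$ for the potential of the chaotic levels alone. The function $U$ is Lipschitz, and $U(x)=x^2/4-1/2$ on $[-2,2]$.

At height $y\ge\delta$ above the real axis, the regular states produce a peak of size $M\log(1/y)$. The chaotic levels produce noise of variance $\beta^{-1}\log(1/y)$. There are about $1/y$ places to search, so the largest accidental peak has size about $\sqrt{2/\beta}\,\log(1/y)$. The true peak wins when $\beta M^2>2$. At equality, its advantage performs a random walk in $\log(1/y)$. The state can then be followed down to the scale where that walk is largest, which explains the arcsine law.

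The proofs use only the following definitions from this picture. Put $T=\lfloor\log_2(1/\delta)\rfloor$. For $0\le k\le T$, divide $J$ into $2^k$ equal intervals, called intervals of generation $k$. For such an interval $I$, let $z_I$ be its centre plus $i2^{-k}$. Define
$$
S(z)=\beta M\,\Phi(z)+\big(\tfrac12\beta M^2+1\big)\log\mathrm{Im}\,z . \tag{8}
$$
The estimator $\hat E$ is the centre of an interval that maximizes $S(z_I)$ over all generations. It is a multiscale relative of Dyson's $F$ statistic.

For $x\in J$, we let $I_k(x)$ be the interval of generation $k$ containing $x$, and put $z_k(x)=z_{I_k(x)}$.

## 4. Pastur Equation with Sources

### 4.1 The Chaotic Potential

Let $g(z)=N^{-1}\sum_j(z-\lambda_j)^{-1}$ and $\sigma(z)=\int\rho(x)(z-x)^{-1}dx$. The latter solves the Pastur equation $\sigma^2-z\sigma+1=0$. Let $\mathcal D$ be the set where $\mathrm{Re}\,z$ lies in a fixed compact subinterval of $(-2,2)$ and $c/N\le\mathrm{Im}\,z\le2$, with $c>0$ fixed.

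**Lemma 1.** *Let $n-N$ be bounded. Take a bounded number of points $z_i\in\mathcal D$ and bounded real numbers $t_i$. Let $\langle\cdot\rangle_t$ be the normalized average over $\mathsf P_n$ with weight $\exp\sum_it_i\Phi(z_i)$. Then, uniformly,*
$$
\langle|g(z)-\sigma(z)|^2\rangle_t\lesssim(N\,\mathrm{Im}\,z)^{-2},\qquad z\in\mathcal D, \tag{9}
$$
$$
\log\Big\langle e^{\sum_it_i\Phi(z_i)}\Big\rangle_{\mathsf P_n}=-\frac1{2\beta}\sum_{i,j}t_it_j\log|z_i-\bar z_j|+O\Big(\sum_i|t_i|\Big). \tag{10}
$$

*Proof.* Rescaling the levels by $\sqrt{n/N}$ moves the points by a relative amount $O(1/N)$ and changes $\Phi$ by a deterministic $O(1)$. We may therefore take $n=N$.

Write $z=x+iy$, $u=g-\sigma$ and $D=g^2-zg+1$. For a function $f$, put $f[z,w]=(f(w)-f(z))/(z-w)$. Integration by parts along the vector field with components $(z-\lambda_j)^{-1}$ gives, for smooth $F$ bounded together with its derivatives,
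$$
\langle FD\rangle_t=\frac{2/\beta-1}{N}\langle Fg'\rangle_t-\frac2{\beta N}\langle FA\rangle_t-\frac2{\beta N^2}\Big\langle\sum_j\frac{\partial_jF}{z-\lambda_j}\Big\rangle_t . \tag{11}
$$
The source term is
$$
A=\tfrac12\sum_it_i\big(g[z,z_i]+g[z,\bar z_i]\big).
$$

*Second moment.* Here we allow all $y\ge c/N$. We have $|g'|\le|g|/y$ and
$$
|g[z,w]|\lesssim(|g(z)|+|g(w)|)/y .
$$
The last bound is immediate for $|z-w|\ge y/2$. Otherwise $\mathrm{Im}\,w\ge y/2$, and it follows from the Cauchy–Schwarz inequality and $N^{-1}\sum_j|z-\lambda_j|^{-2}=|\mathrm{Im}\,g|/y$.

Take $F=\bar D$. The last sum in (11) is at most $|2g-z||g|/y^2\lesssim(1+|g|^2)/y^2$, since $y|g|\le1$. Hence
$$
\langle|D(z)|^2\rangle_t\lesssim(Ny)^{-2}\Big(1+\langle|g(z)|^2\rangle_t+\sum_i\langle|g(z_i)|^2\rangle_t\Big).
$$
Also $|g|^2\lesssim1+|D|$. Let $G$ be the largest value of $\langle|g|^2\rangle_t$ at $z$ and the $z_i$. Applying the bound at each of these points gives $G^2\lesssim1+G$, so $G\lesssim1$.

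Now $D=u\,(g-1/\sigma)$, with $\mathrm{Im}\,g<0$ and $\mathrm{Im}(1/\sigma)=y+|\mathrm{Im}\,\sigma|\gtrsim1$. Thus $|u|\lesssim|D|$, which proves (9). Cauchy's formula, used in a slightly larger domain, gives $\langle|u'|\rangle_t\lesssim1/(Ny^2)$ in $\mathcal D$.

*First moment.* Taking $F=1$ in (11) yields
$$
(z-2\sigma)N\langle u\rangle_t=N\langle u^2\rangle_t-(2/\beta-1)\langle g'\rangle_t+\frac2\beta\langle A\rangle_t . \tag{12}
$$
For $y\ge2$ this implies $N|\langle u\rangle_t|\lesssim y^{-2}$.

For $y\le2$ we evaluate the source term. Let $w=z_i$. Since $\overline{\sigma(z)}=z-\sigma(z)+O(y)$ and $\sigma'$ is bounded in $\mathcal D$,
$$
\sigma[z,w]+\sigma[z,\bar w]=\frac{z-2\sigma(z)}{z-\bar w}+O(1).
$$
Moreover,
$$
\langle u[z,w]+u[z,\bar w]\rangle_t=\frac{2\langle\mathrm{Re}\,u(w)\rangle_t}{z-\bar w}+O\Big(\frac1{Ny^2}\Big).
$$
Indeed, if $\mathrm{Im}\,w\ge y/2$, every term here is $O(1/(Ny^2))$ by the bounds on $u$ and $u'$. If $\mathrm{Im}\,w<y/2$, the error is at most a constant times $\langle|u(z)|\rangle_t/y+\langle|u(w)|\rangle_t\,\mathrm{Im}\,w/y^2$.

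As $z-2\sigma=i\sqrt{4-x^2}+O(y)$, Eq. (12) becomes
$$
N\langle u(z)\rangle_t=\frac1\beta\sum_jt_j\frac{1-ic_j}{z-\bar z_j}+O\Big(1+\frac1{Ny^2}\Big). \tag{13}
$$
The numbers $c_j=2\langle\mathrm{Re}\,u(z_j)\rangle_t/\sqrt{4-x^2}$ are real, bounded and independent of $y$.

We insert (13) in $\Phi(x+i\eta)=-N\int_\eta^\infty\mathrm{Im}\,u(x+iy)\,dy$. The terms with $c_j$ contribute $O(1)$, because $\int_0^\infty|\mathrm{Re}\,(z-\bar z_j)^{-1}|\,dy\le\pi/2$. Therefore
$$
\langle\Phi(z)\rangle_t=-\frac1\beta\sum_jt_j\log|z-\bar z_j|+O(1),\qquad z\in\mathcal D .
$$
Replacing $t$ by $\epsilon t$ and integrating over $0\le\epsilon\le1$ gives (10). ∎

For $z_k=z_k(x)$ we have $|z_k-\bar z_l|\asymp2^{-\min(k,l)}$. Hence, for bounded $t$ and uniformly in $x$,
$$
\log\big\langle e^{t(\Phi_W(z_k)-\Phi_W(z_l))}\big\rangle=\frac{t^2\log2}{2\beta}|k-l|+O(|t|). \tag{14}
$$

**Corollary.** *The process $s\mapsto\sqrt{\beta/(T\log2)}\;\Phi_W(z_{\lfloor sT\rfloor})$ converges in law, in the uniform topology on $[0,1]$, to standard Brownian motion. If $m\le T$ and $m\to\infty$, the same holds for $\sqrt{\beta/(m\log2)}\,\big(\Phi_W(z_{T-\lfloor sm\rfloor})-\Phi_W(z_T)\big)$.*

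*Proof.* Use (10) with $t_i$ of order $T^{-1/2}$ or $m^{-1/2}$ for the finite-dimensional laws. With $t=\pm|k-l|^{-1/2}$, Eq. (14) bounds the fourth moment of an increment by $C|k-l|^2$. This gives tightness. ∎

### 4.2 The Effect of the Coupling

**Lemma 2.** *In the model (1), uniformly in the value $E_0\in\mathbb R$,*
$$
\max_I\big|\Phi(z_I)-\Phi_W(z_I)+M\log|z_I-E_0|\big|=O_P(1),
$$
*where the maximum runs over all generations $k\le T$.*

*Proof.* For $\gamma=0$ the expression vanishes. Otherwise let $\Sigma(z)=V^\dagger(z-W)^{-1}V$. By Schur's formula, the expression inside the modulus is
$$
-\log\big|\det\big(1-\Sigma(z_I)/(z_I-E_0)\big)\big| .
$$
For $\beta=4$ we use the complex representation and divide by two.

In the eigenbasis of $W$, the matrix $\Sigma$ is a sum of independent terms. Given $W$, its mean is $\gamma g$, and its entries have variance $\lesssim\gamma^2|g|/(N\,\mathrm{Im}\,z)$. By (9), $\langle\|\Sigma(z_I)\|^2\rangle\lesssim\gamma^2$.

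Fix $K$. The sum of $|z_I-E_0|^{-2}$ over points with $|z_I-E_0|\ge K\delta$ is $\lesssim\sum_{k\le T}2^k/(K\delta)\lesssim1/(K\delta^2)$. Outside an event of probability $O(1/K)$, we thus have $\|\Sigma(z_I)\|\le|z_I-E_0|/2$ at all these points.

Only $O(K)$ points remain. There the singular values of $z_I-E_0-\Sigma$ lie between $\delta$ and $K\delta+\|\Sigma\|$, because its imaginary part is at least $\mathrm{Im}\,z_I\ge\delta$. ∎

The next lemma says that switching on the coupling amounts to running Dyson's Brownian motion.

**Lemma 3.** *Let $M=1$ and $\beta\in\{1,2,4\}$. Let $x$ have density $p$, and let $W'$ be an $(N+1)$-dimensional Gaussian matrix with the same entry variances as $W$, with $x,W,W'$ independent. Then*
$$
H'=\sqrt{1-\gamma}\,(x\oplus W)+\sqrt\gamma\,W'
$$
*differs from $H$ by $o(1)$ in total variation, and $H'_{00}-x=O_P(\delta)$. The spectrum of $H'$ arises from that of $x\oplus W$ through a Markov kernel $\mathcal K_\gamma$ that is reversible for $\mathsf P$.*

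*Proof.* The blocks of $H'$ are independent, and all but the corner have the laws prescribed in (1). The corner is $\sqrt{1-\gamma}\,x$ plus a Gaussian variable of variance $O(\gamma/N)$. Its density tends to $p$ in $L^1$.

The invariance of $W'$ shows that the law of the new spectrum depends only on the old spectrum. If $x\oplus W$ is replaced by an independent copy of $W'$, the old and new matrices are exchangeable. This gives reversibility. ∎

Every estimator for the coupled problem therefore yields one for the uncoupled problem, with an additional error $O_P(\delta)$.

## 5. Performance of the Estimator

Under $\mathsf P$, Eq. (10) gives, for an interval of generation $k$,
$$
\langle e^{S(z_I)}\rangle_{\mathsf P}\asymp2^{-k}. \tag{15}
$$
Hence $\max_IS(z_I)\le2\log T$ with high probability under $\mathsf P$.

Now consider the model (1), and write $z_k=z_k(E_0)$ and $S_k=S(z_k)$. By Lemma 2, uniformly in $k$,
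$$
S_k=\beta M\,\Phi_W(z_k)+\big(\tfrac12\beta M^2-1\big)k\log2+O_P(1). \tag{16}
$$
If $\beta M^2\ge2$, the Corollary shows that $\max_kS_k>T^{1/4}$ with high probability. This proves the singularity asserted in Theorems 2 and 3.

We next control the intervals that do not contain $E_0$. For $I$ of generation $k$, let $j=j(I)$ be the largest $j\le k$ with $|z_I-E_0|\le5\cdot2^{-j}$. Then $|z_I-E_0|\asymp|z_I-\bar z_j|\asymp2^{-j}$. By Lemma 2, $S(z_I)-S_j=X_I+O_P(1)$ uniformly in $I$, where
$$
X_I=\beta M\big(\Phi_W(z_I)-\Phi_W(z_j)\big)-\big(\tfrac12\beta M^2+1\big)(k-j)\log2 .
$$
Given $E_0$, Eq. (10) yields $\langle e^{X_I}\rangle\lesssim2^{-(k-j)}$. There are $O(2^{k-j})$ intervals with given $k$ and $j$. Thus $\sum_I(T-j(I)+1)^{-3}e^{X_I}$ has bounded mean, and uniformly in $I$,
$$
S(z_I)\le S_{j(I)}+3\log(T-j(I)+1)+O_P(1). \tag{17}
$$

*Proof of Theorem 3.* The drift in (16) is positive. Using (14) with a small $t$ and summing over $j$, we get $S_j\le S_T-2c(T-j)+O_P(1)$ uniformly in $j$, for some $c>0$. With (17),
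$$
S(z_I)\le S_T-c\,(T-j(I))+O_P(1). \tag{18}
$$
The maximizing interval has $S(z_I)\ge S_T$. Hence $T-j(I)=O_P(1)$ and $\hat E-E_0=O_P(\delta)$. ∎

*Attainment of the bound (6).* Let $\beta=2$ and $M=1$, and let $\hat\jmath$ be the value of $j$ at the maximizing interval. By (17),
$$
S_{\hat\jmath}\ge\max_kS_k-O_P(\log T).
$$
By (16) and the Corollary, $S_{\lfloor sT\rfloor}/\sqrt T$ tends to a multiple of Brownian motion. That process attains its maximum on $[0,1]$ at a unique time $\tau$, which obeys Lévy's arcsine law. Hence $\hat\jmath/T\to\tau$ in law. Since $|\hat E-E_0|\le5\cdot2^{-\hat\jmath}$,
$$
\liminf\mathrm{Prob}(|\hat E-E_0|\le\delta^s)\ge\mathrm{Prob}(\tau>s)=\tfrac2\pi\arccos\sqrt s .
$$

## 6. A Single Regular State

### 6.1 Basic Equations

Throughout this section $M=1$. We begin with $\gamma=0$ and define
$$
\ell_j=\frac{Z_{N+1}}{(N+1)Z_N}\,e^{\beta N\lambda_j^2/4}\prod_{i\ne j}|\lambda_i-\lambda_j|^{-\beta}.
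$$
Let $\Lambda$ be the measure with mass $p(\lambda_j)\ell_j$ at each $\lambda_j$. Substitution in (3) gives, for $F\ge0$, the exact identities
$$
\Big\langle\int F(x,\lambda)\,\Lambda(dx)\Big\rangle_{\mathsf P}=\int p(x)\,\big\langle F(x,\lambda\cup\{x\})\big\rangle_{\mathsf P_N}dx, \tag{19}
$$
$$
\Big\langle\iint_{x\ne x'}F(x,x',\lambda)\,\Lambda(dx)\Lambda(dx')\Big\rangle_{\mathsf P}
=b_N\iint\frac{p(x)p(x')}{|x-x'|^\beta}\big\langle F(x,x',\lambda\cup\{x,x'\})\big\rangle_{\mathsf P_{N-1}}dx\,dx', \tag{20}
$$
with $b_N=NZ_{N+1}Z_{N-1}/((N+1)Z_N^2)$. By (19), the joint law of $(E_0,\lambda)$ is $\Lambda(dx)\mathsf P(d\lambda)$, and $L=\Lambda(J)$. For the GOE, (20) diverges when $F=1$, so a truncation will be needed.

Mehta's integral [19] gives
$$
\frac{Z_{n+1}}{Z_n}=\sqrt{2\pi}\,\Big(\frac{\beta N}2\Big)^{-(1+\beta n)/2}\frac{\Gamma(1+\beta(n+1)/2)}{\Gamma(1+\beta/2)} .
$$
By Stirling's formula $b_N\to1$, and the weight $\ell$ of the regular level satisfies $\ell\asymp N^{\beta/2-1}e^{\beta\Phi_W(E_0)}$.

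We compare $\Phi_W(E_0)$ with $\Phi_W(z_T)$. Up to $O(1)$, the difference $\Phi_W(x)-\Phi_W(x+i/N)$ equals $\frac12\sum_j\log(1+N^{-2}(x-\lambda_j)^{-2})$, summed over the levels of $W$. This sum is positive and has integral $\pi$ over $x$. Since $p$ is bounded, it is $O_P(1)$ at $x=E_0$. By (10), $\Phi_W(E_0+i/N)-\Phi_W(z_T)=O_P(1)$ as well. With (16), we obtain
$$
\log\ell=S_T+O_P(1). \tag{21}
$$
The boundedness of $p$ also shows that the number of levels within $K/N$ of $E_0$ has mean $O(1+K)$.

Finally, consider any $\gamma$ and any joint law of the form $\Lambda(dx)\mathsf P(d\lambda)$, and put $S_k=S(z_k(x))$. Summing over the intervals of generation $k$ and using (15), we get
$$
\mathrm{Prob}\big(\Lambda(I_k(x))<\epsilon e^{S_k}\big)\le\epsilon\sum_I\langle e^{S(z_I)}\rangle_{\mathsf P}\lesssim\epsilon . \tag{22}
$$

### 6.2 Orthogonal Class: Proof of Theorem 1

We take $\gamma=0$ until the last step.

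*Truncation.* Choose $\epsilon\in(0,1)$ with $c_1=1-\beta+\beta(1-\epsilon)^2/2>0$, which is possible since $\beta<2$. Fix $k_0$. Call a level $x$ good if:

- (a) $\Phi(x+i2^{-k})\le(1+\epsilon)k\log2$ for $k_0\le k\le T$;
- (b) its weight $\ell$ is at most $N^{-(2-\beta)/4}$, and at most $\log N$ levels lie within $2/N$ of $x$.

Let $\Lambda'$ be the restriction of $\Lambda$ to good levels, and let $L'=\Lambda'(J)$.

By (10), the regular level violates the $k$-th condition in (a) with probability $\lesssim2^{-k\beta\epsilon^2/2}$. By (16) and (21), it satisfies (b) with high probability. Hence (19) gives
$$
\limsup_N\langle L-L'\rangle_{\mathsf P}\lesssim2^{-k_0\beta\epsilon^2/2}. \tag{23}
$$

Consider pairs with $2^{-k-1}<|x-x'|\le2^{-k}$, where $k_0\le k<T$. On the right of (20), the two added levels contribute $2k\log2+O(1)$ to $\Phi(x+i2^{-k})$. If $x$ is good, the potential of the other $N-1$ levels must therefore be below $-(1-\epsilon)k\log2+O(1)$. By (10), this has probability $\lesssim2^{-k\beta(1-\epsilon)^2/2}$. Such pairs thus contribute $O(2^{-c_1k})$ to $\langle L'^2\rangle_{\mathsf P}$.

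Pairs at distance at most $2^{-T}$, including $x=x'$, contribute $O(N^{-(2-\beta)/4}\log N)$ by (b). For fixed $k\ge k_0$ we conclude that
$$
\limsup_N\Big\langle\iint_{|x-x'|\le2^{-k}}\Lambda'(dx)\Lambda'(dx')\Big\rangle_{\mathsf P}\lesssim2^{-c_1k}. \tag{24}
$$

*Estimation.* Let $B=[\tilde E-\epsilon_N,\tilde E+\epsilon_N]$. Then
$$
\mathrm{Prob}(E_0\in B)=\langle\Lambda(B)\rangle_{\mathsf P}\le\langle L-L'\rangle_{\mathsf P}+\langle\Lambda'(B)^2\rangle_{\mathsf P}^{1/2}.
$$
The last term tends to zero by (24). Letting $k_0\to\infty$ in (23) proves the claim about estimators.

*The Gaussian limit.* We use Johansson's central limit theorem [10] in the following form. Let $f$ range over finitely many polynomials and functions $\log|z-\cdot|$ with fixed non-real $z$, and write $f(2\cos\varphi)=f_0/2+\sum_kf_k\cos k\varphi$. Under $\mathsf P_n$ with $n-N$ fixed, jointly in law,
$$
\sum_jf(\lambda_j)-N\!\int\! f\rho\;\longrightarrow\;\nu(f)+(n-N)\frac{f_0}2+\sum_{k\ge1}\sqrt{\frac k{2\beta}}\,f_k\xi_k . \tag{25}
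$$
Here $\nu$ is a linear functional that depends only on $\beta$. The case $n\ne N$ follows from $n=N$ by rescaling.

Let $\xi_k^N$ be the statistic of the polynomial $\cos k\varphi$, centred and scaled to converge to $\xi_k$. Passing from $\mathsf P$ to the right-hand side of (19) adds $f(x)-f_0/2$ to the limit (25). This is exactly the substitution $\xi\to\xi+h(x)$. For (20), the substitution is $\xi\to\xi+h(x)+h(x')$.

The chaos obeys the same two identities. By [16, Theorem 4], for $F\ge0$,
$$
\Big\langle\int F(x,\xi)\,\mu(dx)\Big\rangle=\int\langle F(x,\xi+h(x))\rangle\,dx .
$$
The series (4) converges locally uniformly off the diagonal. By (5), the shift by $h(x)$ therefore multiplies $\mu(dx')$ by $|x-x'|^{-\beta}$ away from $x$. A second application of the identity gives
$$
\Big\langle\iint_{x\ne x'}F(x,x',\xi)\,\mu(dx)\mu(dx')\Big\rangle=\iint\frac{\langle F(x,x',\xi+h(x)+h(x'))\rangle}{|x-x'|^\beta}\,dx\,dx' .
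$$

Let $Z'$ be the integral of $p\,d\mu$ over those $x$ at which the limiting potential, defined by (25) with $n=N+1$, satisfies (a) for all $k\ge k_0$. For bounded continuous $F$ of finitely many variables, we claim that
$$
\langle L'F(\xi^N)\rangle_{\mathsf P}\to\langle Z'F(\xi)\rangle,\qquad\limsup_N\langle L'^2\rangle_{\mathsf P}\le\langle Z'^2\rangle<\infty . \tag{26}
$$

For the first statement use (19). Condition (b) and the conditions (a) with $k>k_1$ can be dropped at a cost that vanishes as $N$ and then $k_1$ tend to infinity. The finitely many remaining conditions pass to the limit by (25), since the limiting Gaussian variables have no atoms.

For the second statement, (24) disposes of close pairs. For the others use (20), keep only the conditions with $k\le k_1$, and let $N$ and then $k_1$ tend to infinity. Since $L'$ is bounded in $L^2$, the first statement and duality give $Z'\in L^2$.

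By (26), $\limsup\langle(L'-F(\xi^N))^2\rangle_{\mathsf P}\le\langle(Z'-F(\xi))^2\rangle$, which can be made arbitrarily small. Taking $F=1$ in (26) shows that $\langle Z-Z'\rangle$ also obeys the bound (23). Thus for every $\epsilon'>0$ there is an $F$ with
$$
\limsup_N\langle|L-F(\xi^N)|\rangle_{\mathsf P}<\epsilon',\qquad\langle|Z-F(\xi)|\rangle<\epsilon' . \tag{27}
$$
It follows that $L\to Z$ in law. As $Z>0$ and $\langle Z\rangle=1$, Le Cam's first lemma gives mutual contiguity.

*Nonzero coupling.* Lemma 3 transfers the statement about estimators. It also shows that the new likelihood ratio is $\mathcal K_\gamma L+o(1)$ in $L^1(\mathsf P)$.

Let $X$ be an independent copy of $W'$ and $f$ a polynomial. Expansion in Hermite polynomials of the matrix entries gives
$$
\big\langle\big(\mathrm{Tr}f(\sqrt{1-\gamma}\,X+\sqrt\gamma\,W')-\mathrm{Tr}f(X)\big)^2\big\rangle\lesssim\frac\gamma N\langle\mathrm{Tr}f'(X)^2\rangle\lesssim\gamma .
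$$
Hence $\mathcal K_\gamma F(\xi^N)-F(\xi^N)\to0$ in $L^1(\mathsf P)$. Since $\mathcal K_\gamma$ is a contraction in $L^1(\mathsf P)$, Eq. (27) persists. ∎

### 6.3 Unitary Class: Proof of the Bound (6)

The right-hand side of (6) is continuous in $s$, so additional errors $O_P(\delta)$ do not matter. If $N\gamma<\log N$, then $\delta=N^{-1+o(1)}$, and Lemma 3 reduces the claim to $\gamma=0$. Passing to subsequences, we may assume that $\gamma=0$ or $N\gamma\ge\log N$.

Put $Y(z)=e^{2\Phi(z)}/\langle e^{2\Phi(z)}\rangle_{\mathsf P}$. The following lemma is proved in the Appendix.

**Lemma 4.** *Let $\beta=2$ and $M=1$, and let $\gamma=0$ or $N\gamma\ge\log N$. After a change of the law of $E_0$ by $o(1)$ in total variation, there is a variable $x$ of density $p$ such that $(x,E_0)$ is independent of $(V,W)$, $E_0-x=O_P(\delta)$, and the following holds.*

*Write the law of $(x,\lambda)$ as $\Lambda(dx)\mathsf P(d\lambda)$. There is an event $\mathcal A$ of high probability, determined by $(x,\lambda)$, such that $\Lambda'=1_{\mathcal A}\Lambda$ satisfies*
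$$
\Lambda'(I)\lesssim T^2\int_IY(\zeta(x))\,dx
$$
*for all $I$ of generation $T$. Here $\zeta(x)$ is deterministic, with $|\zeta(x)-x|\asymp\mathrm{Im}\,\zeta(x)\asymp\delta$.*

For intervals $I,I'$ of generation $T$, let $k=k(I,I')$ be the largest $k\le T$ such that their centres are within $5\cdot2^{-k}$. Take $x\in I$ and $x'\in I'$. Any two of the three points $\zeta(x),\zeta(x'),z_k(x)$ satisfy $|z-\bar z'|\asymp2^{-k}$. Eq. (10) with $t=(2,2,-2)$ then gives
$$
\big\langle Y(\zeta(x))\,Y(\zeta(x'))\,e^{-S(z_k(x))}\big\rangle_{\mathsf P}\asymp2^{2k}\,2^{(8-8-8+4)k/4}=2^k .
$$
The pairs $(x,x')$ with a given $k$ have area $O(2^{-k})$, and $z_k(x)$ is constant on $I$. Writing $S_k=S(z_k(x))$, we obtain from Lemma 4
$$
\Big\langle\int\Lambda'(dx)\sum_{I'}\Lambda'(I')\,e^{-S_{k(I_T(x),I')}}\Big\rangle_{\mathsf P}\lesssim T^5 .
$$
By Markov's inequality, the inner sum is at most $T^6$ with high probability under the law of $(x,\lambda)$.

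Let $B_x=[x-2\delta^s,x+2\delta^s]$. Every $I'$ that meets $B_x$ has $k\ge sT-C$. Combining this with (22) for $\epsilon=T^{-2}$, we have with high probability
$$
\Lambda'(B_x)\le T^6\exp\max_{k\ge sT-C}S_k,\qquad\Lambda(J)\ge T^{-2}\exp\max_{k\le T}S_k .
$$
By Lemma 2, Eq. (16) still holds for these $S_k$. By the Corollary, the second maximum exceeds the first by $9\log T$ with probability at least $\mathrm{Prob}(\tau<s)-o(1)$. With at least this probability, therefore, both $\mathcal A$ and
$$
\Lambda'(B_x)\le\Lambda(J)/T \tag{28}
$$
hold.

Given an estimator, let $B=[\tilde E-\delta^s,\tilde E+\delta^s]$. If $x\in B$, then $B\subset B_x$. The probability that $x\in B$, $\mathcal A$ and (28) all hold is thus at most
$$
\big\langle\Lambda'(B)\,1\{\Lambda'(B)\le\Lambda(J)/T\}\big\rangle_{\mathsf P}\le1/T .
$$
Hence $\limsup\mathrm{Prob}(x\in B)\le\mathrm{Prob}(\tau\ge s)$. This proves (6) and completes the proof of Theorem 2. ∎

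## 7. Many Regular States

We prove Theorem 4. Denote the regular levels by $E_1,\dots,E_M$. By symmetry, the expected fraction in question is the probability that $E_1$ is selected. We put $T=\lfloor\log_2N\rfloor$. The symbols $S$, $S_k$, $\Lambda$ and $\ell$ refer to the one-state problem formed by $W$ and $E_1$ alone.

### 7.1 The Case $\beta\le2$

Call the intervals of generation $k_1=\lfloor\log_2M\rfloor$ windows, and put $m=T-k_1$. Then $m\to\infty$.

Call a window crowded if it contains more than $K$ selected levels. There are at most $M/K$ such windows. The numbers $n_I$ of regular levels in the windows satisfy $\langle\sum_In_I^2\rangle\lesssim M$. By the Cauchy–Schwarz inequality, $E_1$ lies in a crowded window with probability $O(K^{-1/2})$.

Now condition on $E_2,\dots,E_M$, on the remaining unlabelled spectrum, and on the window $I$ of $E_1$. By (19), a level $\lambda_j\in I$ is $E_1$ with conditional probability $p(\lambda_j)\ell_j/\Lambda(I)$. Let $\pi_*$ be this number at the true level. Then, for every $\epsilon>0$,
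$$
R_N\le CK^{-1/2}+K\epsilon+\mathrm{Prob}(\pi_*>\epsilon).
$$

Apply (22) with $m^{-2}$ in place of $\epsilon$ for all $k_1\le k\le T$, and use (21). With high probability,
$$
\log\pi_*\le2\log m-\max_{k_1\le k\le T}(S_k-S_T)+O_P(1).
$$
For $\beta\le2$ the drift in (16) is non-positive. By the Corollary, the maximum therefore exceeds $m^{1/4}$ with high probability, and $\pi_*\to0$ in probability. Letting $N\to\infty$, then $\epsilon\to0$, then $K\to\infty$ gives $R_N\to0$.

### 7.2 The Case $\beta>2$

Choose $a,b\in(0,1)$ with $\beta a^2b>2$, and put $m=\lfloor b\log_2(N/M)\rfloor$. The windows are now the intervals of generation $T-m$. Their length is of order $w=2^{m-T}$, and $Mw\to0$.

For each centre $x$ of an interval of generation $T$, compute from the full spectrum
$$
\Psi(x)=\Phi(x+i2^{-T})-\Phi(x+iw)=\Psi_W(x)+\sum_i\psi(x-E_i),
$$
where
$$
0\le\psi(t)=\tfrac12\log\frac{t^2+w^2}{t^2+4^{-T}}\le\frac{w^2}{t^2}.
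$$
In each window take a maximizer of $\Psi$, and call it a candidate if $\Psi\ge am\log2$ there.

*There are few candidates.* Only $O(M)$ windows lie within distance $w$ of a regular level. Over the other windows, the suprema of $\sum_i\psi(x-E_i)$ add up to $O(M)$, so only $O(M)$ of them exceed one. In any remaining window, a candidate requires $\Psi_W(x)\ge am\log2-1$. By (10), the expected number of such $x$ is $\lesssim N2^{-m\beta a^2/2}\lesssim M$. The expected number of candidates is therefore $O(M)$.

*One candidate is close to $E_1$.* Consider the window of $E_1$. Another regular level lies within distance $w$ of it with probability $O(Mw)$. The supremum of the contribution of more distant regular levels has mean $O(Mw)$. With high probability, the other regular levels thus contribute less than one throughout the window.

At the centre of $I_T(E_1)$ we have $\Psi=m\log2+O_P(\sqrt m)$. Hence the window contains a candidate with high probability.

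The oscillation of $\Phi_W(x+iw)$ over the window is at most $N\int|g-\sigma|(x+iw)\,dx$, with $g$ formed from $W$ and the integral taken over the window. By (9), this is $O_P(1)$. Within the window, therefore,
$$
\beta\Psi(x)=S(x+i2^{-T})+\text{const}+O_P(1)
$$
uniformly in $x$. By (18), the candidate lies within $O_P(1/N)$ of $E_1$.

*Selection.* We can now fix $K$ and $K'\ge1$ such that, for large $N$, the following hold together with probability at least $1/2$:

- some candidate lies within $K/N$ of $E_1$;
- at most $K'$ levels lie within $2K/N$ of $E_1$;
- there are at most $K'M$ candidates.

For each candidate choose at random one level within $K/N$ of it, if there is one. If more than $M$ levels result, keep $M$ of them at random. If fewer result, add arbitrary ones. Then $E_1$ is selected with probability at least $1/(2K'^2)$. ∎

## 8. Summary and Conclusions

We have determined when a regular state embedded in a Gaussian spectrum can be found from the eigenvalues alone. To leading order, the average deformation of the spectrum studied in [1] is the same in all symmetry classes. The information in a single spectrum is not. In the orthogonal class the state cannot be located. In the symplectic class it can be located to the order of its width or of the level spacing. The unitary class lies exactly at the threshold, where the attainable resolution is itself random. The same threshold decides whether a dilute, uncoupled mixture can be partly sorted into regular and chaotic levels.

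For the GOE, verifying a prediction and searching are different tasks. If $E_0$ is given, Lemmas 1 and 2 show that $\Phi(z_T(E_0))$ is displaced by $\log(1/\delta)$ against noise of order $\sqrt{\log(1/\delta)}$. The state can then be confirmed. If $E_0$ is unknown, Theorem 1 shows that no statistic of the levels will find it, however long the sequence. Further data, such as transition strengths, are needed.

Our proofs assume Gaussian ensembles and Gaussian couplings, energies in the bulk, and a spreading width that vanishes on the scale of the semicircle. Theorem 4 assumes zero coupling. The large parameter is a logarithm, so corrections at realistic $N$ may be substantial.

## Appendix

We prove Lemma 4.

*The case $\gamma=0$.* Take $x=E_0$ and $\zeta(x)=z_T(x)$. Let $\mathcal A$ be the event that $\ell\le Te^{S_T}$ and that $I_T(x)$ contains at most $T$ levels. It has high probability by Section 6.1. Then $\Lambda'(I)\lesssim T^2e^{S(z_I)}$, and $e^{S(z_I)}\asymp|I|\,Y(z_I)$ by (15).

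*The case $N\gamma\ge\log N$.* Draw $x$ from $p$. Given $x$, weight the $(N+1)$-dimensional GUE by $\exp(-\kappa\|(H-x)e_0\|^2)$ and normalize. Here $e_0$ is the regular basis vector and $\kappa=N(1-\gamma)/\gamma$.

The blocks $V$ and $W$ then have the laws prescribed in (1). The corner $E_0$ is an independent Gaussian variable, with mean $2\kappa x/(2\kappa+N)=x+O(\gamma)$ and variance $1/(2\kappa+N)\le\gamma/N$. Its density, averaged over $x$, tends to $p$ in $L^1$, and $E_0-x=O_P(\delta)$.

Before weighting, the squared overlaps $r_j$ of $e_0$ with the eigenvectors are uniform on the simplex and independent of $\lambda$. Thus $\Lambda(dx)=p(x)L_x\,dx$, where $L_x$ is proportional to the integral of $\exp(-\kappa\sum_jr_j(\lambda_j-x)^2)$ over the simplex.

Define $\zeta=\zeta(x)=x+i\eta$ by
$$
\kappa\eta=N|\mathrm{Im}\,\sigma(x+i\eta)| .
$$
For large $N$ this equation has a unique solution in $(0,1]$, and $\eta\asymp\gamma$. Let $q(\lambda)$ be the density at the point $1$ of a sum of independent exponential variables with rates $\kappa|\zeta-\lambda_j|^2$. Up to a constant, $q$ equals $\prod_j|\zeta-\lambda_j|^2$ times the same integral over the simplex. Hence
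$$
L_x=\frac{Y(\zeta)\,q}{\langle Y(\zeta)\,q\rangle_{\mathsf P}} . \tag{29}
$$

Let $\mathcal A$ be the event that $|g-\sigma|\le(N\gamma)^{-3/4}$ at both $x+i\eta$ and $x+2i\eta$. By (9), it has high probability under $Y(\zeta)\mathsf P$, uniformly in $x$. It also has high probability under $L_x\mathsf P$. Indeed, (9) applies to $W$, and by interlacing the functions $g$ of $H$ and of $W$ differ by $O(1/(N\eta))$.

On $\mathcal A$, the sum of exponential variables has mean
$$
\frac{N|\mathrm{Im}\,g(\zeta)|}{\kappa\eta}=1+O\big((N\gamma)^{-3/4}\big).
$$
Its variance is $v^2=\kappa^{-2}\sum_j|\zeta-\lambda_j|^{-4}$. With $\omega(y)=N|\mathrm{Im}\,g(x+iy)|/y$, we have
$$
\frac{\omega(\eta)-\omega(2\eta)}{3\eta^2}\le\sum_j|\zeta-\lambda_j|^{-4}\le\frac{\omega(\eta)}{\eta^2}.
$$
Therefore $v^2\asymp1/(N\gamma)$ on $\mathcal A$, and the mean differs from $1$ by $o(v)$.

A sum of independent exponential variables has a log-concave density. A log-concave density of variance $v^2$ is at most $1/v$ everywhere, and at least $c/v$ within distance $cv$ of its mean, for a universal $c>0$ [20]. Thus $q\asymp\sqrt{N\gamma}$ on $\mathcal A$. The denominator in (29) is consequently $\gtrsim\sqrt{N\gamma}$, and $1_{\mathcal A}L_x\lesssim Y(\zeta(x))$. Integration over $I$ completes the proof. ∎
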